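# Lower Bounds for Deterministic Truthful Facility Accessibility Improvement on Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—In a facility accessibility improvement problem (FAIP), a planner adds at most $k$ edges to a network to bring $n$ clients closer to a fixed facility. The maximum and the total accessibility cost both admit constant-factor approximations when the clients' locations are public. We study deterministic truthful algorithms for private locations, with no restriction on which edges they add. For every $k\ge1$ and $n\ge k+1$, we prove that their approximation ratio is unbounded under both objectives, even on cactus networks. For one edge and at least two clients, the best ratio for the maximum cost is $\Theta(\sqrt\Delta)$, where $\Delta$ bounds the distance from any node to the facility. The same holds for the total cost when $n$ is fixed. Bipartite networks behave differently. They admit a truthful 3-approximation for the maximum cost when $n=k+1$, but the ratio is unbounded for anonymous algorithms once $n\ge k+2$, and for all algorithms it grows at least exponentially in $n-k$.**

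***Index Terms*—network, mechanism design, lower bounds**

## I. Introduction

When a hospital or a school cannot be moved, a planner can still shorten the trips to it by building new links. Berman, Ingco, and Odoni [1], [2] introduced optimization problems of this kind. Thach, Wang, and Chan [3] study them under the name *facility accessibility improvement problems (FAIPs)* and give constant-factor approximations for the maximum accessibility cost (MAC) and the total accessibility cost (TAC).

They also consider clients who may misreport their locations, and propose truthful algorithms without approximation guarantees. They state that bounded ratios are impossible, on the ground that a lower bound of Fotakis and Tzamos [4] for deterministic anonymous facility location can be adapted. No proof is given.

There is an obstacle to such an adaptation. An optimal solution may attach all its edges to the facility [3, Lemma 1], but a truthful algorithm can gain by not doing so. An edge to a node $v$ from a node at distance $t-1$ from the facility acts as a new facility at $v$ with a toll of $t$. The algorithm can therefore imitate payments. The hard instances in [4] have one more agent than facilities and lie on a line or a star. We show that the corresponding FAIPs admit a truthful 3-approximation for MAC, so an impossibility proof needs a different argument.

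### A. Our Contributions

All our results concern deterministic algorithms. Let $\Delta$ be the largest distance from the facility to a node.

1) **Impossibility with $k+1$ clients.** For every $k\ge1$ and $n\ge k+1$, no truthful algorithm has a ratio bounded by a function of $n$ and $k$, under MAC or TAC (Theorem 8). Anonymity is not assumed. The networks are cacti, meaning that each edge lies on at most one cycle. The number of clients is the smallest possible, since $k$ clients can each receive a direct edge.

2) **A tight bound for one edge.** For $k=1$ and $n\ge2$, the best worst-case ratio is $\Theta(\sqrt\Delta)$ for MAC, and also for TAC with fixed $n$ (Corollary 12). For $k\ge2$ and $n\ge k+1$, our MAC bounds are $\Omega(\Delta^{1/3})$ and $O(\sqrt{k\Delta})$, which do not match.

3) **Bipartite networks.** The first result needs odd cycles: with $n=k+1$, every bipartite network admits an anonymous truthful 3-approximation for MAC (Theorem 13). With more clients, the impossibility returns on planar bipartite networks. Anonymous algorithms have unbounded ratio for $n\ge k+2$, and all truthful algorithms have MAC ratio $2^{\Omega(n-k)}$ as $n-k$ grows (Theorem 10).

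### B. Related Works

**Mechanism Design for Facility Location.** Procaccia and Tennenholtz [5] initiated approximate mechanism design without money. Schummer and Vohra [6] showed that cycles force a form of dictatorship for one facility. Fotakis and Tzamos [4] ruled out bounded deterministic ratios for anonymous mechanisms with at least three facilities on a line, and for all mechanisms with two facilities on a star. These models have no tolls. Ma et al. [7] consider entrance fees, but their fees are part of the input and are not chosen by the mechanism.

**Mechanism Design with a Pre-located Facility.** Chan and Wang [8] add a costless shortcut to a line. Qin, Fang, and Liu [9] add a second facility to a line or a circle and obtain a tight deterministic ratio of 2 for the maximum cost. We know of no published proof of an unbounded ratio when arbitrary edges may be added to a network.

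**Borrowed Techniques.** Lemma 2 follows the idea of well-separated instances [4]. Lemma 3(a) is the partial group strategyproofness argument of Lu et al. [10]. Using degraded service as a payment is known as money burning [11]. Algorithm 2 nearly equalizes the clients' costs, in the spirit of the Equal Cost mechanism [12], and the analysis of Algorithm 1 uses the standard packing argument for $k$-center [13].

### C. Outline

Section II defines the problems. Section III proves the lower bounds, and Section IV gives the algorithms that complement them.

## II. Preliminaries: Notations and Problems

### A. Notations

The network $G=(V,E)$ is undirected, unweighted, and connected, with distance $d$ and facility $s\in V$. We write $|y|=d(s,y)$ and $\Delta=\max_y|y|$. A function $\varphi$ on $V$ is *Lipschitz* if its values at adjacent nodes differ by at most 1. For $q\ne s$, a *branch at $q$* is a component of $G-q$ that does not contain $s$.

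### B. Strategic FAIPs

An algorithm maps each profile $\mathbf x\in V^n$ of reported locations to at most $k$ new edges. It may depend arbitrarily on $G$, $s$, $k$, and $n$. Our lower bounds thus also cover algorithms that add exactly $k$ edges.

The *cost function* $c$ of an outcome gives each node's distance to $s$ in the augmented network. MAC is $\max_i c(x_i)$ and TAC is $\sum_i c(x_i)$. We write $OPT$ for the optimal MAC. An algorithm is *truthful* if no client can lower the cost at their true location by misreporting, whatever the others report. It is *anonymous* if permuting the reports does not change the cost function.

### C. Edges as Offers

An *offer* $(v,t)$ consists of an *apex* $v\in V$ and a positive integer *toll* $t$.

**Lemma 1.** *The cost functions obtainable with at most $k$ edges are exactly the functions*
$$c(y)=\min\Big\{|y|,\ \min_{(v,t)\in O}\big(t+d(v,y)\big)\Big\},\tag{1}$$
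*where $O$ is a set of at most $k$ offers.*

*Proof.* For each new edge, take an endpoint $v$ with the larger value of $c$ and form the offer $(v,c(v))$. The triangle inequality gives "$\le$" in (1). Considering the last new edge, if any, on a shortest path from $s$ to $y$ gives "$\ge$".

Conversely, process the offers in nondecreasing order of toll. Skip $(v,t)$ if $v$ is already within distance $t$ of $s$. Otherwise, join $v$ to a node currently at distance $t-1$. Now $v$ is at distance $t$, and no distance that was at most $t$ has changed. By the first paragraph, the effect is to add $(v,t)$ to the earlier offers. □

## III. Lower Bounds for Strategic FAIPs

### A. Structure of Truthful Algorithms

Fix an integer $\rho\ge1$. A *$\rho$-rule* on a network $H$ is a truthful algorithm for $k=1$ that is $\rho$-approximation for MAC. By Lemma 1, each of its outcomes is described by one offer $(v,t)$, where $(s,1)$ represents adding no edge.

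**Lemma 2.** *Let $R\ge1$ be the largest distance from $s$ in $H$. Form $G$ by attaching $k-1$ paths of length $\rho R+1$ at $s$, and let $n\ge m+k-1$. Suppose a truthful algorithm for $G$, $k$, and $n$ is $\rho$-approximation for MAC or $\frac{\rho}{m+k-1}$-approximation for TAC. Then $H$ has a $\rho$-rule for $m$ clients, which is anonymous if the algorithm is.*

*Proof.* Let $m$ clients report in $H$. Fix one other client at the end of each new path, and fix the rest at $s$. At most $m+k-1$ clients have positive cost, so either assumption gives MAC at most $\rho\cdot OPT$ on these profiles.

Joining the path ends to $s$ shows that $OPT\le\max\{1,OPT_H\}\le R$, where $OPT_H$ is the one-edge optimum of the $m$ clients. Each path end therefore has cost at most $\rho R$, so each new path contains an apex other than $s$. These offers do not affect $H$, and at most one offer remains. If $OPT_H\ge1$, the $m$ clients pay at most $\rho\cdot OPT_H$. Otherwise they are all at $s$ and pay nothing. Truthfulness and anonymity are inherited. □

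Now fix a $\rho$-rule with $m\ge2$ clients. Let $\langle i{:}z,\,y\rangle$ be the profile in which client $i$ reports $z$ and all others report $y$. Let $\varphi_i^z(y)$ be the cost at $y$ in this profile.

**Lemma 3.** *The following hold.*

*(a) With the reports of some clients fixed, $c(y)$ is smallest when all remaining clients report $y$. In particular, $c\ge\varphi_i^z$ whenever $i$ reports $z$, the function $\varphi_i^z$ is Lipschitz, and $\varphi_i^z(y)\le|y|$.*

*(b) In $\langle i{:}z,\,y\rangle$, both $c(y)$ and $c(z)$ are at most $\rho+d(y,z)$.*

*(c) If $|z|\ge(\rho+2)|y|$, then $\varphi_i^z(y)=|y|$.*

*Proof.* (a) Move the remaining clients to $y$ one at a time. By truthfulness, no move increases $c(y)$. Thus $\varphi_i^z$ is a pointwise minimum of cost functions.

(b) If all clients report the same node, its cost is at most $\rho$. Client $i$ could report $y$, which bounds $c(z)$. Also $\varphi_i^z(z)\le\rho$, which bounds $c(y)$ by (a).

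(c) Assume $y\ne s$. The edge $(s,z)$ gives $OPT\le|y|$, so $c(z)\le\rho|y|<|z|$. Hence $d(v,z)\le\rho|y|$, and $d(v,y)\ge|z|-|y|-\rho|y|\ge|y|$. □

For a branch $B$ at $q$, equation (1) gives
$$v\notin B\ \Longrightarrow\ c(z)=c(q)+d(q,z)\ \text{ for all } z\in B,\tag{2}$$
$$v\in B\ \Longrightarrow\ c(y)=\min\{|y|,\,c(q)+d(q,y)\}\ \text{ for all } y\notin B.\tag{3}$$
The next lemma says that a client in $B$ can make $q$ expensive for clients near $q$ only by drawing the apex into $B$.

**Lemma 4.** *Let $z$ lie in a branch $B$ at $q$, and let $a=\varphi_i^z(q)$. If $y\notin B$ and $d(q,y)<a-\rho$, then*
$$\varphi_i^z(y)=\min\{|y|,\ a+d(q,y)\}.$$
*If moreover $a+d(q,y)<|y|$, then $c(q)=a$ in $\langle i{:}z,\,y\rangle$.*

*Proof.* In this profile, Lemma 3 gives
$$c(z)\le\rho+d(y,z)<a+d(q,z)\le c(q)+d(q,z).$$
So $v\in B$ by (2). By (3), $\varphi_i^z(y)=\min\{|y|,c(q)+d(q,y)\}$, where $c(q)\ge a$. Lemma 3(a) gives $\varphi_i^z(y)\le\min\{|y|,a+d(q,y)\}$. Both claims follow. □

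### B. Cactus Networks with $k+1$ Clients

We force two clients to draw the apex into different branches with comparable strength. Truthfulness then determines exactly where the apex must lie between them. On a five-cycle, one of the required positions is not a node.

**The network $H_\rho$.** Put
$$\delta=\rho+2,\qquad r=3\delta+4,\qquad h_0=800\rho,\qquad h_{j+1}=\lceil 4h_j/3\rceil.$$
Let $D$ be the least index with $h_D\ge(\rho+2)h_0$, and note that $D\ge2$.

- A path of length $h_0$ joins $s$ to a *junction* of depth 0.
- Each junction $e$ of depth $j<D$ lies on its own five-cycle $e,q_1,q_2,q_3,q_4$. The four new nodes are its *exits*.
- From each such exit $q$, a new path of length $h_{j+1}-|q|$ leads to a new junction of depth $j+1$.
- Each junction also lies on its own *ring*, a cycle of length $12r$ that meets the rest of the network only at that junction.

This is a cactus whose depth-$j$ junctions are at distance $h_j$ from $s$. Every node is within $O(\rho^2)$ of $s$. Since $D\le\log_{4/3}(\rho+2)+1$, there are $O(4^D\rho^2)=O(\rho^7)$ nodes.

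In Lemmas 5–7, we assume that $H_\rho$ has a $\rho$-rule for two clients.

**Lemma 5.** *For every junction $e$, there are a client $i$ and a node $z$ on the ring of $e$ with $\varphi_i^z(e)>\delta$.*

*Proof.* Suppose not, and consider only reports on this ring. Then $\varphi_i^z(y)\le\delta+d(e,y)<|y|$, so both clients always pay $t+d(v,\cdot)$. If $v$ is off the ring, replace the offer by $(e,t+d(v,e))$. This does not change the costs on the ring.

*Claim.* Let $z,w$ be ring nodes with $\varphi_i^z(w)\le\delta$ and $d(z,w)\le6r-\delta-1$. Then $\varphi_i^z\le\delta+1$ on the shortest arc between them.

Otherwise, walking from $w$ to $z$, we meet consecutive nodes $y,y'$ with values $\delta+1$ and $\delta+2$. In $\langle i{:}z,\,y\rangle$ we have $t+d(v,y)=\delta+1$. The shortest arc from $y$ to $v$ avoids $y'$, since otherwise $c(y')\le\delta<\varphi_i^z(y')$. As $d(z,y)+d(y,v)\le6r$, it follows that $d(v,z)=d(v,y)+d(y,z)$. Thus $c(z)=\delta+1+d(y,z)$, contrary to Lemma 3(b). This proves the claim.

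Label the ring cyclically by $0,\dots,12r-1$, with $e=0$. Let $z=5r$, $v_0=9r$, and $\varphi=\varphi_2^z$. Define $(v_{j+1},t_{j+1})$ as the offer at the profile $(v_j,z)$. For $j\ge1$,
$$t_{j+1}+d(v_{j+1},v_j)=\varphi(v_j)\le t_j.$$
The tolls decrease whenever the apex moves. Hence $v_{j+1}=v_j=:w$ for some $j\ge1$, and $d(v_1,w)\le t_1$. At the profile $(w,z)$, client 2 pays $\varphi(w)+d(w,z)$, so $\varphi(w)\le\rho$ by Lemma 3(b). The two costs at the profile $(v_0,z)$ give
$$d(w,v_0)\le t_1+d(v_1,v_0)\le3r+\delta,$$
$$d(w,z)\le t_1+d(v_1,z)\le4r+\delta.$$
Since $r>2\delta$, these force $6r-\delta\le w\le9r+\delta$.

Let $u=6r-\delta-1$, so that $d(u,z)=2\delta+3$. The node $u$ lies on the shortest arc from $z$ to $w$, and $z$ lies on the shortest arc from $u$ to $e$. The claim gives $\varphi_2^z(u)\le\delta+1$ and $\varphi_1^u(z)\le\delta+1$. These are the two costs at the profile $(u,z)$. Both clients use the same apex, so their costs sum to at least $d(u,z)=2\delta+3$, a contradiction. □

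Call an exit $q$ of a junction $e$ *active* for client $i$ if some node $z$ in the branch at $q$, called a *witness*, satisfies
$$|e|/3\ \le\ \varphi_i^z(e)\ \le\ 8|e|/9.$$

**Lemma 6.** *Every junction of depth $D$ lies in the branch at some exit that is active for both clients.*

*Proof.* Let $e_0,\dots,e_D$ be the junctions on the way from $s$ to the given one. Let $J_i$ be the set of $j<D$ for which the exit of $e_j$ leading to $e_{j+1}$ is active for $i$.

First, each $J_i$ is nonempty. Take $\varphi=\varphi_i^{e_D}$. By Lemma 3, $\varphi(e_0)=h_0$ and $\varphi(e_D)\le\rho$. The last $j$ with $\varphi(e_j)\ge h_j/3$ is therefore less than $D$, and
$$\varphi(e_j)<h_{j+1}/3+(h_{j+1}-h_j)\le 7h_j/9+4/3\le8h_j/9.$$

Second, for $0\le j\le D-2$, one of $J_1,J_2$ contains both $j$ and $j+1$. Apply Lemma 5 at $e_{j+2}$ to obtain $i$ and $z$, and let $b=\varphi_i^z(e_{j+2})$. Then $\rho+2<b\le\rho+6r=19\rho+60$, and $z\neq e_{j+2}$ by Lemma 3(b).

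List the cut nodes separating $z$ from $s$, from $e_{j+2}$ down to $e_j$. They lie on a shortest path to $s$, and consecutive ones are at distance at most 2. Apply Lemma 4 to each consecutive pair. The value of $\varphi_i^z$ stays above $\rho+2$, so each application is valid. For $l\in\{j,j+1\}$ we obtain
$$\varphi_i^z(e_l)=\min\{h_l,\ b+h_{j+2}-h_l\}.$$
Here $h_l/3\le h_{j+2}-h_l\le7h_l/9+3$ and $b+3\le82\rho\le h_l/9$. Thus $j,j+1\in J_i$.

If $J_1$ and $J_2$ were disjoint, the second property would put all indices in one of them. The other would be empty, contradicting the first property. □

**Lemma 7.** *Let $p_1,p_2$ be distinct exits of a junction $e$, where $p_i$ is active for client $i$ with witness $z_i$. Put $a_i=\varphi_i^{z_i}(p_i)$. Then $a_1+a_2+d(p_1,p_2)$ is even.*

*Proof.* Write $h=|e|$, $\ell=d(p_1,p_2)\le2$, and $\varphi_i=\varphi_i^{z_i}$. Then $h/3-2\le a_i\le8h/9+2$, so $\rho+\ell<a_i<h-\ell$. At the profile $(z_1,z_2)$,
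$$c(z_2)=\varphi_1(z_2)\le a_1+\ell+d(p_2,z_2)<|z_2|,\tag{4}$$
and symmetrically for $z_1$. Both clients therefore use the offer $(v,t)$. The two branches are disjoint, so by symmetry we may assume that $v$ is outside the branch at $p_2$. Let $\lambda=d(p_2,v)$.

By (4), $t+\lambda\le a_1+\ell$. By Lemma 4, $t+\lambda\ge c(p_2)\ge\varphi_1(p_2)=a_1+\ell$. Next,
$$t+d(v,z_1)=\varphi_2(z_1)\le\varphi_2(v)+d(v,z_1),$$
while $\varphi_2(v)\le c(v)\le t$. Together these give
$$t+\lambda=a_1+\ell,\qquad t=\varphi_2(v).\tag{5}$$

It remains to compute $\varphi_2(v)$. Let $\mu=\min\{\lambda,a_2-\rho-1\}$, and let $w$ be the node at distance $\mu$ from $p_2$ on a shortest path to $v$. Lemma 4 and (5) give
$$\min\{|w|,a_2+\mu\}=\varphi_2(w)\le c(w)\le a_1+\ell-\mu<h-\mu\le|w|.$$
Hence $\varphi_2(w)=a_2+\mu$, and
$$2\mu\le a_1+\ell-a_2\le 5h/9+6<2h/3-2\rho-6\le2(a_2-\rho-1).$$
So $\mu=\lambda$ and $w=v$. Now (5) yields $a_1+\ell=a_2+2\lambda$. □

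**Theorem 8.** *For all integers $k,\rho\ge1$, there is a cactus on which, for every $n\ge k+1$, no deterministic truthful algorithm is $\rho$-approximation for MAC or $\frac{\rho}{k+1}$-approximation for TAC. It has $O(\rho^7+k\rho^3)$ nodes, with $\Delta=O(\rho^2)$ if $k=1$ and $\Delta=O(\rho^3)$ otherwise.*

*Proof.* By Lemma 2, it suffices to show that $H_\rho$ has no $\rho$-rule for two clients. Suppose it has one.

Assume that all four exits of some junction are active for both clients. Fix witnesses for client 1 at $q_1,q_3$ and for client 2 at $q_2,q_4$. Apply Lemma 7 to the pairs
$$(q_1,q_2),\quad(q_3,q_2),\quad(q_3,q_4),\quad(q_1,q_4),$$
and add the four even numbers. The value at each exit occurs twice, and the distances sum to $1+1+1+2=5$. The total is odd, which is impossible.

Thus every junction of depth less than $D$ has an exit that is not active for both clients. Following such exits from depth 0 to depth $D$ contradicts Lemma 6. □

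### C. Bipartite Networks

We now give an obstruction that does not use parity. When three clients draw the apex into three branches with nearly equal strength, truthfulness requires nearly equal costs at the three corners of a triangle. No admissible offer provides them.

**The network $H'_\rho$.** In this subsection, put
$$h_0=1000\rho,\qquad\sigma_j=\lceil h_j/100\rceil,\qquad h_{j+1}=h_j+4\sigma_j.$$
Let $D$ be the least index with $h_D\ge(\rho+2)h_1$. A path of length $h_0$ joins $s$ to a junction of depth 0. Each junction of depth $j<D$ has three *children*, which are new junctions of depth $j+1$. It is joined to each child by a path of length $4\sigma_j$, called a *spoke*. Each pair of children is joined by a path of length $6\sigma_j$, called a *side*.

This network is planar and bipartite. For $\rho\ge2$ we have $D=O(\log\rho)$, so it has $\rho^{O(1)}$ nodes.

Suppose it has a $\rho$-rule for $m\ge3$ clients. Call a junction $p$ of depth $1\le j<D$ *active* for client $i$ if some witness $z$ in the branch at $p$ satisfies
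$$h_j/4\ \le\ \varphi_i^z(p)\ <\ h_j/4+6\sigma_{j-1}.$$

**Lemma 9.** *The three children of a junction cannot be active for three distinct clients, one client per child.*

*Proof.* Suppose that the children $p_1,p_2,p_3$ of $e$ are active for clients $1,2,3$, with witnesses $z_i$ in branches $B_i$. Let $K$ be the union of the three spokes and three sides, and let $\ell$ be the side length. Put $h=|e|$ and $a_i=\varphi_i^{z_i}(p_i)$. Since $\ell\le0.066h$ and $\rho\le0.001h$,
$$a_i>\rho+3\ell/2,\qquad a_i+4\ell<h,\qquad |a_i-a_j|<\ell.$$
Every node of $K$ is within $3\ell/2$ of each $p_i$. Lemma 4 therefore gives $\varphi_i^{z_i}=a_i+d(p_i,\cdot)$ on $K$.

For an outcome with apex $v$, let $g$ be the node of $K$ nearest to $v$. If $c(p_j)\le a_i+2\ell$ for some $i,j$, then $c<h$ on $K$, and so
$$c(w)=c(g)+d(g,w)\quad\text{for all }w\in K.\tag{6}$$

*Two witnesses.* Let clients $i$ and $j$ report $z_i$ and $z_j$, and let all others report some $y\in K$. By symmetry, assume $v\notin B_j$. If client $j$ reported $y$, the cost at $p_i$ would be $a_i$ by Lemma 4. Truthfulness and (2) thus give $c(p_j)\le a_i+\ell$. By (6) and Lemma 3(a),
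$$a_i+d(p_i,g)+d(g,p_j)\ \le\ c(g)+d(g,p_j)\ =\ c(p_j)\ \le\ a_i+\ell.$$
Equality must hold throughout. So $g$ lies on the side $p_ip_j$, which is the unique shortest path between its ends, and $c(g)=a_i+d(p_i,g)$.

We have $g\ne p_i$, because $c(p_i)\ge a_j+\ell>a_i$. Hence $v\notin B_i$, and the same argument gives $c(g)=a_j+d(p_j,g)$ and $c(p_i)=a_j+\ell$. These equations determine $g$ and $c(g)$. The restriction of $c$ to $K$ is therefore a function $\psi_{ij}$ that does not depend on $y$.

Let $l$ be the third index, and put $U_l=\min\{a_i,a_j\}+2\ell$. Every node $w$ on the spoke from $e$ to $p_l$ is equidistant from $p_i$ and $p_j$, so
$$\psi_{ij}(w)=U_l-\ell+d(p_i,w).\tag{7}$$
In particular, $\psi_{ij}(p_l)=U_l$.

*Three witnesses.* Let clients $1,2,3$ report $z_1,z_2,z_3$, and let any others report $e$. By Lemma 3(a), $c\ge\psi_{ij}$ on $K$ for all three pairs. Client $l$ can obtain $\psi_{ij}$ by reporting $e$. With (2), this shows that
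$$c(p_l)\ge U_l,\quad\text{with equality if }v\notin B_l.$$
Equality holds for at least two indices, so (6) applies. There are two cases.

- Case 1. The node $g$ lies on a side $p_ip_j$, with $d(g,p_i)\le d(g,p_j)$. Then $v\notin B_l$, and $U_l=c(p_l)=c(p_i)+\ell\ge U_i+\ell$. But $|U_l-U_i|<\ell$.
- Case 2. The node $g$ lies on the spoke to some $p_l$, and $g\ne p_l$. Then $v\notin B_l$, and (7) gives
$$U_l=c(g)+d(g,p_l)\ge U_l-\ell+d(p_i,g)+d(g,p_l)>U_l.$$

Both cases are contradictory. □

**Theorem 10.** *There is an absolute constant $C$ such that, for all integers $k\ge1$ and $\rho\ge2$, some planar bipartite network with $k\rho^{O(1)}$ nodes has the following properties.*

*(a) If $n\ge k+C\log\rho$, no deterministic truthful algorithm is $\rho$-approximation for MAC or $\frac{\rho}{n}$-approximation for TAC.*

*(b) If $n\ge k+2$, no anonymous deterministic truthful algorithm is $\rho$-approximation for MAC or $\frac{\rho}{k+2}$-approximation for TAC.*

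*Proof.* Consider a $\rho$-rule on $H'_\rho$ with $m\ge3$ clients. Each junction of depth at most $D-2$ has a child that is active for at most two clients. Otherwise we could choose three distinct clients and contradict Lemma 9. Follow such children to obtain $e_1,\dots,e_{D-1}$, and let $e_D$ be any child of $e_{D-1}$.

For any client $i$, let $\varphi=\varphi_i^{e_D}$. Lemma 3 gives $\varphi(e_1)=h_1$ and $\varphi(e_D)\le\rho$. The last $j$ with $\varphi(e_j)\ge h_j/4$ satisfies $1\le j<D$ and
$$\varphi(e_j)<h_{j+1}/4+4\sigma_j=h_j/4+5\sigma_j<h_j/4+6\sigma_{j-1}.$$
Here we used $\sigma_j\le1.04\sigma_{j-1}+1$ and $\sigma_{j-1}\ge10$. So for every client, one of $e_1,\dots,e_{D-1}$ is active, and $m\le2(D-1)$. Lemma 2 with $m=2D$ proves (a).

Under an anonymous rule, a junction that is active for one client is active for all $m\ge3$. This contradicts the choice of $e_1,\dots,e_{D-1}$, so Lemma 2 with $m=3$ proves (b). □

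## IV. Truthful Algorithms for Strategic FAIPs

Both algorithms below return offers, which Lemma 1 converts to edges.

### A. General Networks

The first algorithm sells the $k$ edges at increasing tolls.

**Algorithm 1** Posted Tolls

1: Set $\tau\leftarrow\lceil\sqrt{2\Delta/(k+1)}\,\rceil$, $j\leftarrow1$, and $O\leftarrow\emptyset$
2: **for** $i=1,\dots,n$ **do**
3: $\quad$ **if** $j\le k$ and the cost at $x_i$ under $O$ exceeds $j\tau$ **then** add $(x_i,j\tau)$ to $O$ and increase $j$ by 1
4: Return $O$

**Theorem 11.** *Algorithm 1 is truthful. Its MAC ratio is at most $\min\{\Delta,\sqrt{2(k+1)\Delta}+k+1\}=O(\sqrt{k\Delta})$, and its TAC ratio is at most $n$ times this bound.*

*Proof.* If $j>k$ at a client's turn, their report is ignored. Otherwise, every offer added from then on has toll at least $j\tau$. Whatever the client reports, their final cost is at least the smaller of $j\tau$ and their current cost. A true report attains this value.

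Assume $OPT\ge1$, since otherwise all costs are zero. Every cost is at most $\Delta$. If every client pays at most $(k+1)\tau$, the ratio is at most $(k+1)\tau$.

Otherwise, take a client who pays more. All $k$ offers were added before this client's turn. Number the $k$ buyers in order, and give this client the number $k+1$. Each of them is farther than $\tau$ from $s$. For $j<j'$, the distance between numbers $j$ and $j'$ exceeds $(j'-j)\tau$. In an optimal solution, one of them uses no offer or two share an offer. Thus $OPT>\tau/2$, and the ratio is at most $2\Delta/\tau$.

The TAC bound follows because $\mathrm{MAC}\le\mathrm{TAC}\le n\cdot\mathrm{MAC}$. □

Theorems 8 and 11 give the following.

**Corollary 12.** *Let $k=1$ and $n\ge2$. Consider all networks whose nodes are within distance $\Delta$ of the facility. The best ratio that deterministic truthful algorithms can guarantee on them is $\Theta(\sqrt\Delta)$ for MAC, with constants independent of $n$. For each fixed $n$, it is also $\Theta(\sqrt\Delta)$ for TAC.*

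### B. Bipartite Networks with $k+1$ Clients

Let $G$ be bipartite, and let $\pi(y)\in\{1,2\}$ have the parity of $|y|$. Give each client $j$ the *score* $|x_j|+\pi(x_j)$, and each pair $\{j,l\}$ the score $d(x_j,x_l)+\pi(x_j)+\pi(x_l)$. All scores are even.

**Algorithm 2** Shared Midpoint

1: Choose a client or pair $S$ of minimum score $M$, and set $\Phi(\mathbf x)\leftarrow\max\{4,M\}$
2: For each client $j\notin S$, create the offer $(x_j,\Phi(\mathbf x)-\pi(x_j))$
3: **if** $S=\{j,l\}$ is a pair **then**
4: $\quad$ Choose $v$ on a shortest path from $x_j$ to $x_l$ with $d(v,x_j)+\pi(x_j)=d(v,x_l)+\pi(x_l)=M/2$
5: $\quad$ Create the offer $(v,\Phi(\mathbf x)-M/2)$
6: Return the offers

The node $v$ exists because $M$ is even and $\pi$ is Lipschitz. Ties are broken by a fixed order on the locations involved, which makes the algorithm anonymous.

**Theorem 13.** *On bipartite networks with $n=k+1$, Algorithm 2 adds at most $k$ edges, is truthful, and is 3-approximation for MAC.*

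*Proof.* There are at most $k$ offers. By construction, each client $j$ pays at most $\Phi(\mathbf x)-\pi(x_j)$. Fix $i$ and the other reports $\mathbf x_{-i}$, and define
$$\gamma(y)=\min\{|y|,\ \Phi(y,\mathbf x_{-i})-\pi(y)\}.$$
A true report costs at most $\gamma(x_i)$. The function $\gamma$ is Lipschitz, since it is built by minima and maxima from $|y|$, the functions $d(y,x_j)+\pi(x_j)$, and constants minus $\pi(y)$. It thus suffices to show that every offer $(v,t)$, under any report of $i$, satisfies $t\ge\gamma(v)$. Then (1) gives $c\ge\gamma$, so no report does better than the truth.

For the offer made to $i$ in line 2, this holds by definition. For an offer made to $j\ne i$ in line 2, it holds because $\Phi(x_j,\mathbf x_{-i})=4$.

For the shared offer, take $j\in S\setminus\{i\}$. If $i$ reported $v$, the pair $\{i,j\}$ would have score $M/2+\pi(v)$. Hence $\gamma(v)\le\max\{4-\pi(v),M/2\}$. The toll $t=\Phi(\mathbf x)-M/2$ is at least $M/2$. It is also at least 2 and has the parity of $\pi(v)$, so $t\ge4-\pi(v)$.

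Finally, assume $OPT\ge1$. In an optimal solution, some client uses no offer and has $|x_j|\le OPT$, or two clients share an offer and have $d(x_j,x_l)\le2OPT-2$. In both cases $\Phi(\mathbf x)\le2OPT+2$. Every client therefore pays at most $2OPT+1\le3OPT$. □

## V. Conclusions

Deterministic truthful algorithms for FAIPs have no approximation ratio bounded in terms of $n$ and $k$ once $n>k$, even though they can use edges as tolls. For one edge under MAC, a single posted toll is optimal up to a constant factor.

Several questions remain open. For $k\ge2$, our MAC bounds leave a gap between $\Delta^{1/3}$ and $\sqrt{k\Delta}$. For TAC with one edge and arbitrarily many clients, the ratio lies between $\Omega(\sqrt\Delta)$ and $\Delta$. On bipartite networks, we do not know whether non-anonymous algorithms can achieve a bounded ratio for each fixed $n\ge k+2$. Our lower bounds do not cover randomized algorithms.
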